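\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\Exp}{\operatorname{\mathbb{E}}}
\renewcommand{\Pr}{\operatorname{\mathbb{P}}}
\DeclareMathOperator{\poly}{poly}

\title{The 2-State MIS Process on Random Graphs of Arbitrary Density}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The 2-state MIS process is a self-stabilizing rule that computes a maximal independent set with one bit of memory per vertex. Giakkoupis and Ziccardi proved that on $G_{n,p}$ it stabilizes from arbitrary initial states in $\poly(\log n)$ rounds w.h.p., provided that $p\le\poly(\log n)\cdot n^{-1/2}$ or $p\ge1/\poly(\log n)$. They conjectured that no restriction on $p$ is needed.

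We prove that for \emph{every} $p$ the process stabilizes in $2^{O(\log^{1/3}n)}$ rounds w.h.p. As a bound for all $p$, this is optimal up to the constant in the exponent: for $p=2^{-\log^{1/3}n}$, with probability $1-o(1)$ there are initial states, depending on the graph, from which $2^{\Omega(\log^{1/3}n)}$ rounds are needed. Hence the conjecture is false. More generally, the time from the worst initial states is super-polylogarithmic whenever $np^2\ge2^{(\log\log n)^{710}}$ and $p=(\log n)^{-\omega(1)}$. In particular, for $p=n^{-\gamma}$ with fixed $\gamma>0$, it is polylogarithmic if and only if $\gamma\ge1/2$. We also show that $2^{O(\sqrt\lambda)}\log n$ rounds suffice w.h.p.\ on graphs of arboricity $\lambda$, and that the order $\sqrt\lambda$ of the exponent is optimal.
\end{abstract}

\section{Introduction}

A maximal independent set (MIS) of a graph is a set of pairwise non-adjacent vertices that dominates all other vertices. Computing one is a central symmetry-breaking task in distributed computing~\cite{Luby,ABI}. In networks of very weak devices, one wants an algorithm that uses little memory and communication and is \emph{self-stabilizing}, that is, works from any initial states.

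The \emph{2-state MIS process}, studied by Giakkoupis and Ziccardi~\cite{GZ}, is a particularly simple algorithm of this kind. Every vertex is black or white. In each round, the black vertices with a black neighbor and the white vertices without one choose a new color uniformly at random. Eventually the black vertices form an MIS and nothing changes any more.

The main theorem of~\cite{GZ} says that on the random graph $G_{n,p}$ this takes $\poly(\log n)$ rounds w.h.p.\ if $p\le\poly(\log n)\cdot n^{-1/2}$ or $p\ge1/\poly(\log n)$. The initial states may be chosen after the graph is drawn. The same paper conjectures a polylogarithmic bound for all $p$ and, more strongly, for all graphs. Brinker, Emek and Louidor~\cite[Theorem~7.1]{BEL} refuted the stronger conjecture by constructing graphs and initial states that require polynomial time. Their theorem does not address $G_{n,p}$. To our knowledge the conjecture for $G_{n,p}$ has remained open, with no subpolynomial bound known for, say, $p=n^{-1/3}$.

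\subsection{Our Contribution}

We call an assignment of colors to the vertices a \emph{configuration}. Our first result is an upper bound with no restriction on $p$.

\begin{theorem}\label{thm:upper}
For every $0\le p\le1$, a graph drawn from $G_{n,p}$ has the following property with probability $1-O(n^{-2})$. From every initial configuration, the 2-state MIS process stabilizes in $2^{O(\log^{1/3}n)}$ rounds with probability $1-O(n^{-2})$.
\end{theorem}

Our second result is a lower bound.

\begin{theorem}\label{thm:lower}
There is a constant $c>0$ such that the following holds. Let $n^{-1/2}\log^2n\le p\le\log^{-2}n$ and
\[
\Lambda=\min\left\{\log(1/p),\ \max\left\{\sqrt{\frac{\log n}{\log(1/p)}},\ \big(\log(np^2)\big)^{1/709}\right\}\right\}.
\]
With probability $1-o(1)$, a graph drawn from $G_{n,p}$ has an initial configuration from which the stabilization time of the 2-state MIS process is at least $2^{c\Lambda}$ with probability $1-o(1)$.
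\end{theorem}

For $p=2^{-\log^{1/3}n}$ we have $\Lambda=\log^{1/3}n$. So the stabilization time on $G_{n,p}$, in the worst case over $p$ and the initial configuration, is
\[
2^{\Theta(\log^{1/3}n)}.
\]
Theorem~\ref{thm:lower} also shows that the polylogarithmic range of~\cite{GZ} is close to the largest possible at both ends. Indeed, $\Lambda=\omega(\log\log n)$ whenever $np^2\ge2^{(\log\log n)^{710}}$ and $p=(\log n)^{-\omega(1)}$. For $p=n^{-\gamma}$ with fixed $\gamma>0$, a polylogarithmic bound for all initial configurations therefore holds exactly when $\gamma\ge1/2$.

The slow configurations depend on the graph, as self-stabilization allows. We claim no lower bound for configurations chosen independently of the graph. We have not optimized the constant $709$, and our bounds do not match for $p=n^{-\gamma}$ with $0<\gamma<1/2$.

The same methods determine the dependence on arboricity. For graphs of arboricity $\lambda$, the argument of~\cite{GZ} gives $2^{O(\lambda)}\log n$ rounds.

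\begin{theorem}\label{thm:arb}
On every $n$-vertex graph of arboricity at most $\lambda$, the 2-state MIS process stabilizes from any configuration in $2^{O(\sqrt\lambda)}\log n$ rounds with probability $1-O(n^{-2})$. Conversely, there are graphs of arboricity at most $\lambda$ with $2^{O(\sqrt\lambda)}$ vertices, and initial configurations, that require $2^{\Omega(\sqrt\lambda)}$ rounds with probability tending to $1$ as $\lambda\to\infty$.
\end{theorem}

\subsection{Analysis Overview and Techniques}

The upper bound follows the plan of~\cite{GZ}. We fix a good graph, reduce the number of non-stable vertices to $O(\log^2(n)/p)$, and then consider vertices of low degree with few neighbors of high degree. The new step is the following observation. A vertex that tosses a coin together with more than $2^w$ of its neighbors has a constant probability of being blocked for the next $w$ rounds. So if $u$ has $d$ neighbors that behave in this way, then in some round of a window of length $w$ only $O(d/w)$ of them toss a coin, in expectation. All of them are then white with probability $2^{-O(d/w)}$. In $G_{n,p}$ we can take $d=O(\log(n)/w)$, and balancing $d/w$ against $w$ gives $w=\log^{1/3}n$.

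For the lower bound we need slow graphs that are sparse enough to occur in $G_{n,p}$. Our graphs contain \emph{hubs}, which turn black repeatedly without becoming stable. The hubs keep a large stock of single-use vertices white. The stock is released one \emph{generation} at a time, and each generation keeps the remaining hubs going until the next is released. The analysis in~\cite[Section~4.1]{GZ} suggests that a hub can survive only if its last black neighbor has many neighbors in common with it. Accordingly, a hub is unblocked when a \emph{switch} turns white. This also unblocks many common neighbors, the \emph{fuel}, one of which stays black longer than the hub.

We give two constructions. In the first, all vertices of a generation are adjacent to the same few hubs. This is optimal in terms of arboricity, but the resulting complete bipartite graphs are too dense for polynomially small $p$. In the second, each vertex has at most two prescribed earlier neighbors and a \emph{random} set of hub neighbors, which is much easier to find in $G_{n,p}$.

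\paragraph{Roadmap.}
Section~\ref{sec:process} gives basic properties of the process. Sections~\ref{sec:local} and~\ref{sec:upper} prove the upper bounds. Sections~\ref{sec:first} and~\ref{sec:second} present the two constructions, and Section~\ref{sec:plant} finds them in $G_{n,p}$. The appendix contains one routine proof and further related work.

\paragraph{Notation.}
For $S\subseteq V$, $N^+(S)$ consists of $S$ and all its neighbors, and $N(S)=N^+(S)\setminus S$. To \emph{join} two sets is to add all edges between them. A graph is \emph{$D$-degenerate} if its vertices can be ordered so that each has at most $D$ earlier neighbors; its arboricity is then at most $D$. A set is \emph{white} if all its vertices are. Intervals of times and labels consist of integers, $\log$ has base $2$, and $n$ is sufficiently large.

\section{The 2-State MIS Process}\label{sec:process}

\begin{definition}[2-State MIS Process~\cite{GZ}]
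A vertex is \emph{active} if it is black and has a black neighbor, or is white and has none. For each vertex $v$ and each $t\ge1$, let $\phi_t(v)$ be an independent uniformly random color, called a \emph{coin}. If $v$ is active at time $t-1$, its color at time $t$ is $\phi_t(v)$. Otherwise it keeps its color.
\end{definition}

Let $A_t$ be the set of active vertices at time $t$, and let $I_t$ be the set of black vertices with no black neighbor. The vertices of $N^+(I_t)$ are \emph{stable} and never change color again. We write $V_t=V\setminus N^+(I_t)$. The \emph{stabilization time} is the first $t$ with $V_t=\emptyset$. Note that $A_t\subseteq V_t\subseteq N^+(A_t)$. An active vertex is \emph{$k$-active} if it has at most $k$ active neighbors. A white active vertex is \emph{free}.

\subsection{Basic Properties}

The \emph{run} $R_t(v)$ is the number of consecutive black coins at the start of $\phi_{t+1}(v),\phi_{t+2}(v),\dots$, so $\Pr[R_t(v)\ge i]=2^{-i}$. We use two facts without further mention. A white vertex with a black neighbor is still white one round later. A vertex $v$ that is free or black at time $t$ is black throughout $(t,t+R_t(v)]$, and is white at time $t+R_t(v)+1$ unless it has become stable black.

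The first lemma is from~\cite{GZ}, with slightly different constants.

\begin{lemma}\label{lem:active}
If $u$ is $k$-active at time $t$, where $k\ge1$, then $u\in I_{t+\lceil\log k\rceil+1}$ with probability at least $1/(8k)$.
\end{lemma}
\begin{proof}
Let $r=\lceil\log k\rceil+1$. The non-active neighbors of $u$ are white, so it suffices that $R_t(u)\ge r$ and that $R_t(v)<r$ for all active neighbors $v$. This has probability at least $2^{-r}(1-k2^{-r})\ge1/(8k)$.
\end{proof}

\begin{lemma}\label{lem:guard}
Suppose that $u$ is free at time $t$, that $R_t(u)\ge1$, and that $R_t(u)>R_t(v)$ for each neighbor $v$ that is free at time $t$. Then $u$ is black at all times after $t$. A neighbor $v$ of $u$ is black at time $t'>t$ if and only if it is free at time $t$ and $t'\le t+R_t(v)$.
\end{lemma}
\begin{proof}
Vertex $u$ is black throughout $(t,t+R_t(u)]$. During this interval each neighbor that was free turns white when its run ends, and white neighbors stay white. So $u$ is stable black at time $t+R_t(u)$.
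\end{proof}

Our constructions begin with a short warm-up. To \emph{hold} a white vertex until time $t_0$ is to treat it as if it had a black neighbor at all times before $t_0$. Lemma~\ref{lem:guard} remains valid. Once all holds have expired, the process is the usual one. By averaging over the configuration at that time, a lower bound on the remaining time holds with at least the same probability from some fixed configuration.

\section{An Upper Bound for Sparse Graphs}\label{sec:local}

The next lemma holds for every graph. Probabilities are conditional on the configuration at time $t$.

\begin{lemma}\label{lem:local}
Let $w\ge1$ be an integer and $K=2^w$. Call a vertex of $V_t$ \emph{heavy} if it has more than $K$ neighbors in $V_t$. If $u\in V_t$ is not heavy and has at most $d$ heavy neighbors, then
\[
\Pr[u\notin V_{t+2w+1}]\ge2^{-4d/w-w-3}.
\]
\end{lemma}
\begin{proof}
Let $\theta\ge t$ be the first time at which $u$ is stable or $N^+(u)$ contains a $K$-active vertex. Before time $\theta$, every active neighbor of $u$ has more than $K$ active neighbors, and so is heavy.

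Fix a heavy neighbor $v$. For $j\in[t,t+w)$, let $\mathcal E_j$ be the event that $j<\theta$, $v\in A_j$, the coin $\phi_{j+1}(v)$ is white, and some active neighbor of $v$ has $R_j\ge w$. On $\mathcal E_j$, vertex $v$ is white and has a black neighbor throughout $(j,j+w]$. Hence these events are disjoint. Moreover,
\[
\Pr[\mathcal E_j]\ge\tfrac12\big(1-(1-2^{-w})^K\big)\Pr[j<\theta,\ v\in A_j]\ge\tfrac14\Pr[j<\theta,\ v\in A_j].
\]
Let $X_j=|N(u)\cap A_j|$ if $j<\theta$, and $X_j=0$ otherwise. Summing over $j$ and $v$ gives $\sum_j\Exp[X_j]\le4d$. So $\Exp[X_j]\le4d/w$ for some $j\in[t,t+w)$.

If $j<\theta$, the non-active neighbors of $u$ are white at time $j$. If in addition all its active neighbors toss white, then at time $j+1$ vertex $u$ is stable or free, and in the latter case it is $K$-active. By Jensen's inequality,
\[
\Pr[\theta\le t+w]\ge\Exp[2^{-X_j}]\ge2^{-4d/w}.
\]
If $u$ is not yet stable at time $\theta$, Lemma~\ref{lem:active} shows that it becomes stable within $w+1$ more rounds with probability at least $1/(8K)$.
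\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:arb}]
At least half the vertices of $G[V_t]$ have degree at most $4\lambda$. Apply Lemma~\ref{lem:local} to them with $d=4\lambda$ and $w=\lceil4\sqrt\lambda\rceil$, noting that $2^w\ge4\lambda$ and $4d/w\le w$. We obtain $\Exp[|V_{t+2w+1}|]\le(1-2^{-2w-4})|V_t|$. After $O(4^w\log n)$ iterations the expectation is at most $n^{-2}$, and Markov's inequality applies.
\end{proof}

\section{An Upper Bound for Random Graphs}\label{sec:upper}

The case $p=0$ is trivial, so let $p>0$. In this section,
\[
w=\lceil\log^{1/3}n\rceil,\qquad K=2^w,\qquad n_0=8\log^2(n)/p.
\]

\subsection{Good Graphs}

We adapt the notion of a good graph from~\cite{GZ}.

\begin{definition}[Good Graphs]
An $n$-vertex graph is \emph{good} if it has the following properties.
\begin{enumerate}[(P1)]
\item Every non-empty set $S$ induces a subgraph of average degree at most $6p|S|+8\log n$.
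\item Every independent set has size at most $5\log(n)/p$.
\item If $|I|\le5\log(n)/p$ and $W=V\setminus N^+(I)$ has size at least $n_0$, then every $S\subseteq W$ with $W\subseteq N^+(S)$ has size greater than $1/(2p)$.
\item If $S,Y$ are disjoint, $|Y|\le|S|$, and $p|Y|\le K^{-1/2}$, then there are at most $10|S|\log(n)/w$ edges between $S$ and $Y$.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:good}
A graph drawn from $G_{n,p}$ is good with probability $1-O(n^{-2})$.
\end{lemma}

The proof is in Appendix~\ref{app:good}.

\subsection{Proof of Theorem~\ref{thm:upper}}

Fix a good graph and the configuration at time $t$. While $V_t$ is large, we measure progress by the growth of $I_t$.

\begin{lemma}\label{lem:large}
If $|V_t|\ge n_0$, then $\Exp[|I_{t+\lceil2\log n\rceil}|]\ge|I_t|+1/(704p\log n)$.
\end{lemma}
\begin{proof}
By (P2) and (P3), applied with $I=I_t$ and $S=A_t$, we have $|A_t|>1/(2p)$. By (P1), the average degree of $G[A_t]$ is then at most $22p|A_t|\log n$. So at least half of the active vertices are $k$-active for $k=44p|A_t|\log n$. By Lemma~\ref{lem:active}, at least $|A_t|/(16k)$ of them become stable black within $\lceil2\log n\rceil$ rounds, in expectation.
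\end{proof}

\begin{lemma}\label{lem:small}
If $|V_t|<n_0$, then $\Exp[|V_{t+2w+1}|]\le(1-2^{-81w-5})|V_t|$.
\end{lemma}
\begin{proof}
By (P1), the average degree of $G[V_t]$ is at most $56\log^2n$. So the set $Y$ of heavy vertices has size at most $56|V_t|\log^2(n)/K$. Since $K$ grows faster than any power of $\log n$, we have $|Y|\le|V_t|/2$ and $p|Y|\le K^{-1/2}$. By (P4), at least half the vertices of $V_t\setminus Y$ have at most $20\log(n)/w\le20w^2$ heavy neighbors. Apply Lemma~\ref{lem:local} to each of them.
\end{proof}

\paragraph{Putting the Pieces Together.}
By (P2) and Lemma~\ref{lem:large}, the expected number of blocks of $\lceil2\log n\rceil$ rounds that begin with $|V_t|\ge n_0$ is $O(\log^2n)$. By Lemma~\ref{lem:small}, the expected number of further rounds is $2^{O(w)}\log n$. So from every configuration the expected stabilization time is at most some $\tau=2^{O(w)}$. By Markov's inequality, each period of $2\tau$ rounds ends with all vertices stable with probability at least $1/2$. Taking $\lceil2\log n\rceil$ periods and using Lemma~\ref{lem:good} proves Theorem~\ref{thm:upper}.

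\section{Slow Graphs of Small Degeneracy}\label{sec:first}

In this section and the next, $a=2^k$ is a sufficiently large power of two, and asymptotic notation refers to $a\to\infty$. The following lemma implies the lower bound in Theorem~\ref{thm:arb}.

\begin{lemma}\label{lem:first}
There is an $O(a^2)$-degenerate graph with $2^{O(a)}$ vertices, and a configuration from which the stabilization time is at least $2^{a/100}$ with probability $1-o(1)$.
\end{lemma}

\subsection{Cartridges}

Let $\ell=200a$. A cartridge is a single-use gadget. It gives a hub a constant probability of being black at one prescribed time, and keeps the hub from becoming stable black.

\begin{definition}[Cartridge]
Let $H$ be a set of $O(a^2)$ vertices, let $h\notin H$ be a vertex, let $f\in[\ell/2,7\ell/4]$, and put $f'=f-k-1$. The \emph{core} of the cartridge for $(h,H,f)$ consists of the following new vertices, where each \emph{guard set} has $4^{16a}$ vertices.
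\begin{itemize}
\item A clique $Q$ of size $a$, a set $S$ of $a$ \emph{switches} joined to $Q\cup\{h\}$, and a guard set $P$ joined to $Q\cup S$.
\item For each $i\in\{f\}\cup[f+a/4,2\ell+a]$, a set $X_i$ of $4^a$ \emph{fuel} vertices joined to $h$, and for each $x\in X_i$ a guard set $P_x$ joined to $x$. The set $X_f$ and the sets $P_x$ with $x\in X_f$ are also joined to $S$.
\end{itemize}
A \emph{$(b,i)$-timer} for a set $Y$ consists of $b2^i$ new vertices joined to $Y$, called \emph{wicks}, each with $2^{5\ell}$ new neighbors of its own, called \emph{leaves}. We attach the following timers.
\begin{center}
\begin{tabular}{c|cccccc}
owner&$Q$&$S$&each $u\in P$&$h$&each $x\in X_i$&each $u\in P_x$, $x\in X_i$\\\hline
timer&$(1,f'-1)$&$(a,f')$&$(16a,f')$&$(a,f)$&$(a,i)$&$(16a,i)$
\end{tabular}
\end{center}
The cartridge consists of the core and the timers. All its vertices are joined to $H$.
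\end{definition}

In this subsection we measure time from a fixed \emph{start time}, called $0$. For a timer, let $\rho$ be one plus the largest $R_0$ of its wicks. We write $\rho(v)$ or $\rho(Y)$ for the timer of a vertex $v$ or a set $Y$. A $(b,i)$-timer satisfies $\Pr[\rho\le t]=(1-2^{-t})^{b2^i}$. For $b\in\{a,16a\}$ this gives
\begin{equation}\label{eq:timer}
\Pr[\rho<i]\le e^{-2b}\qquad\text{and}\qquad\Pr[\rho=i]\ge e^{-1.01b}-e^{-2b}\ge3^{-b}.
\end{equation}
So among $4^b$ such timers, it is likely that many expire exactly at time $i$ and none earlier.

We call the cartridge \emph{regular} if the following hold for all $t\in[0,3\ell]$.
\begin{enumerate}[(R1)]
\item Every $(b,i)$-timer with $b\ge a$ has $\rho\ge i$. Also $\rho(Q)>35a$ and $\rho(h)\le2\ell$.
\item The vertices of $\{h\}\cup H\cup Q\cup S$ have $R_t\le a/16$, fuel vertices have $R_t\le3a$, and guards have $R_0\le35a$.
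\item Every $X_i$ contains a vertex with $\rho=i$ and $R_t\ge a/4$. Every guard set with $(16a,i)$-timers contains a vertex with $\rho=i$ and $R_t\ge4a$.
\item Every wick has $R_0\le4\ell$, and has a leaf with $R_0>4\ell$.
\end{enumerate}
We call it \emph{lucky} if the following hold.
\begin{enumerate}[(L1)]
\item $\rho(Q)=f'-1$, and the maximum of $R_{f'-1}$ over $Q$ is $k$ and is attained at least twice.
\item $\rho(S)\le f'+k$, and the maximum of $R_{f-1}$ over $S$ is $k$.
\item $\rho(h)\le f+k$ and $R_{f+k}(h)\ge1$.
\end{enumerate}
Both notions depend only on the coins, and luck depends only on the coins of $h$ and of the cartridge.

\begin{lemma}\label{lem:cartprob}
A cartridge is regular with probability $1-\poly(a)2^{-a/16}$, and lucky with probability at least an absolute constant $c_0>0$.
\end{lemma}
\begin{proof}
There are $O(a)4^a$ fuel vertices, $O(a)4^{17a}$ guards, and at most $2^{3\ell}$ wicks. Union bounds, using~\eqref{eq:timer} for (R1), give (R1), (R2) and (R4). Each requirement in (R3) concerns $4^b$ independent trials with success probability at least $3^{-b}2^{-b/4}$, where $b\in\{a,16a\}$. It fails with probability at most $\exp(-1.1^b)$.

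Each condition on $\rho$ in (L1)--(L3) has probability at least $1/5$. Among $a=2^k$ independent runs, exactly two equal $k$ and the rest are smaller with probability $\binom a2(2a)^{-2}(1-1/a)^{a-2}=\Omega(1)$. The six conditions involve the coins of disjoint sets of vertices, so they are independent.
\end{proof}

The next lemma allows $h$ and $H$ to have arbitrary further neighbors.

\begin{lemma}\label{lem:cart}
Suppose that the cartridge is regular, and that it, $h$ and $H$ are white at time $0$.
\begin{enumerate}[(i)]
\item Vertex $h$ is white at all times in $(a,2\ell+a]\setminus(f,f+a/8]$.
\item All neighbors of $h$ in the cartridge are white after time $2\ell+4a$.
\item If the cartridge is lucky, and $h$ has no black neighbor outside it at time $f+k$, then $h$ is black at time $f+k+1$.
\end{enumerate}
\end{lemma}
\begin{proof}
All vertices of the cartridge are free at time $0$. Apply Lemma~\ref{lem:guard} to the leaves given by (R4). Each wick $v$ is black exactly during $[1,R_0(v)]$, the set $H$ is white after time $a/16$, and no wick or vertex of $H$ is free after time $0$. A core vertex $v$ thus has a black wick throughout $[1,\rho(v))$ and none afterwards. By (R1) and (R2), it is white throughout $(35a,\rho(v)]$. Likewise, $h$ is white throughout $(a/16,\rho(h)]$.

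\emph{The switches.} Let $\sigma'\ge f'$ be the first time at which $Q$ is white, or $\infty$ if there is none. The sets $S$ and $P$ are white throughout $[f',\sigma']$. If $\sigma'<f$, then the vertex of $P$ given by (R3) is free at time $\sigma'$. By Lemma~\ref{lem:guard}, a switch $v$ is afterwards black exactly during $(\sigma',\sigma'+R_{\sigma'}(v)]$ if it is free at time $\sigma'$, and never otherwise. Whether or not $\sigma'<f$, the first time $\sigma\ge f$ at which $S$ is white satisfies $\sigma\le f+a/16$.

\emph{The fuel $X_f$.} Vertex $h$, the set $X_f$ and its guards are joined to $S$, so they are white throughout $[f,\sigma]$. For each $x\in X_f$, the vertex of $P_x$ given by (R3) is free at time $\sigma$. By Lemma~\ref{lem:guard}, $X_f$ and $S$ are white after time $\sigma+3a$. The vertex of $X_f$ given by (R3) is also free at time $\sigma$, so $h$ has a black neighbor throughout $(\sigma,\sigma+a/4]$. Hence $h$ is white throughout $(\sigma+a/16,\sigma+a/4]$. This interval contains $f+a/4$.

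\emph{The remaining fuel.} Let $i\in[f+a/4,2\ell+a]$, and suppose that at time $i$ vertex $h$ is white and has a black neighbor. By (R1), $X_i$ and its guards are white at time $i$, so the vertices given by (R3) are free. Therefore $h$ is white and has a black neighbor at time $i+1$. By Lemma~\ref{lem:guard}, $X_i$ is white after time $i+3a$. Induction on $i$ proves (i) and, since $\rho(h)\le2\ell$, also (ii).

\emph{The lucky case.} By (L1), all of $Q$ is free at time $f'-1$. It has at least two black vertices throughout $[f',f'+k)$ and is white at time $f'+k$. So $\sigma'=f-1$. By (L2), all switches are free at this time, and $\sigma=f+k$. At time $\sigma$, the sets $S$ and $X_f$ are white, the other sets $X_i$ are white by (R1), and the wicks of $h$ are white by (L3). So $h$ is free, and by (L3) it turns black.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:first}}

Let $T=\lceil2^{a/100}\rceil$ and $H_0=H_1=\emptyset$. For $2\le i\le T$, the class $H_i$ contains $\lceil a/c_0\rceil$ hubs of each \emph{type} $(r,f)\in\{0,1\}\times[\ell/2,7\ell/4]$. For $0\le j<T$, the \emph{generation} $Z_j$ consists of one cartridge for $(h,H_j,f)$ for each $i>j$ and each $h\in H_i$ of type $(j\bmod2,f)$. There is one exception: if $i=j+1$ and $f>\ell$, we use $7\ell/4$ in place of $f$.

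The graph has $2^{O(a)}$ vertices. Order them as follows: hubs, cliques, switches, fuel, guards, wicks, leaves. Each has at most $\max_j|H_j|+2a=O(a^2)$ earlier neighbors.

By Lemma~\ref{lem:cartprob} and a union bound over $\poly(a)T^3$ events, the following holds with probability $1-o(1)$ for all start times up to $2\ell T$. Every cartridge is regular, and for all $j<i$ with $i\ge2$ and all $f$, some hub of $H_i$ of type $(j\bmod2,f)$ has a lucky cartridge in $Z_j$. We assume this from now on.

Start with all vertices white. Hold the hubs with $r=1$ and all $Z_j$ with $j\ge1$ until time $\ell$. Let $\tau_0=0$, and for $j\ge1$ let $\tau_j\ge\ell$ be the first time at which $H_j$ is white. Then $\tau_1=\ell$, and $Z_j$ is white up to and including time $\tau_j$. We prove by induction on $j\ge1$ that
\begin{equation}\label{eq:chain}
\ell\le\tau_j-\tau_{j-1}\le\ell+a/4,\qquad\text{and}\qquad\tau_i\ge\tau_j\ \text{ for all }i>j.
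\end{equation}

This is clear for $j=1$. Suppose it holds up to $j<T$. Then Lemma~\ref{lem:cart} applies to each cartridge of each $Z_q$ with $q\le j$, with start time $\tau_q$. Indeed, the hub of the cartridge is white at time $\tau_q$. This holds by construction if $q\le1$, and otherwise by part~(i) for the hub's cartridge in $Z_{q-2}$.

Part~(i) for $Z_{j-1}$ and $Z_j$, together with the exception, shows that $H_{j+1}$ is white at time $\tau_j+\ell+a/4$. So $\theta=\min_{i>j}\tau_i$ lies in $[\tau_j,\tau_j+\ell+a/4]$.

Let $i>j$ and $q\in\{j-1,j\}$. Suppose that $h\in H_i$ has a lucky cartridge in $Z_q$ with parameter $f$, and that $\theta=\tau_q+f+k+1$. At time $\theta-1$, the neighbors of $h$ in its earlier cartridges are white by part~(ii). Its later cartridges and $Z_i$ are white by the definition of $\theta$. So $h$ is black at time $\theta$, by part~(iii).

As $f$ varies, the times $\tau_q+f+k+1$ cover $[\tau_j,\tau_j+\ell/2+k]$ for $q=j-1$. For $q=j$ they cover $(\tau_j+\ell/2+k,\tau_j+\ell]$ if $i=j+1$, and $(\tau_j+\ell/2+k,\tau_j+7\ell/4]$ if $i>j+1$. Since some $H_i$ with $i>j$ is white at time $\theta$, we must have $\theta=\tau_{j+1}>\tau_j+\ell$. This proves~\eqref{eq:chain} for $j+1$.

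Finally, the vertices of $Z_{T-1}$ are free at time $\tau_{T-1}$, which is at least $(T-2)\ell\ge2^{a/100}$ rounds after the holds expire. This proves Lemma~\ref{lem:first}.

\section{Slow Graphs with Sampled Edges}\label{sec:second}

\begin{definition}[Sampled Graph]
An \emph{$(r,D,L,m)$-sampled graph} consists of $m$ disjoint copies of a \emph{template}, plus random edges. The template has $r$ ordered vertices, each with at most $D$ earlier neighbors. A template vertex $v$ with at least one earlier neighbor may be assigned a \emph{sample size} of at most $L$ and a \emph{pool}. The pool consists of all $m$ copies of some earlier template vertices that are not adjacent to $v$. Each copy of $v$ is joined to its own \emph{sample}, formed by the given number of independent uniform draws from the pool.
\end{definition}

\begin{lemma}\label{lem:second}
There is an $r=2^{O(a)}$ such that, for every power of two $m\ge2^a$, some $(r,2,a^{708},m)$-sampled graph has the following property with probability $1-o(1)$. It has a configuration from which the stabilization time is at least $2^{a/10}$ with probability $1-o(1)$. The error terms are uniform in $m$.
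\end{lemma}

\subsection{The Construction}

Let $g=3k$, so that $2^g=a^3$. Let $T=\lceil2^{a/10}\rceil$ and $\varepsilon=2^{-a/4}$. There are classes $H_0,\dots,H_T$ of $M=2am$ hubs each. Every class has $m$ hubs of each \emph{type} $(q,b)\in[0,a-1]\times\{20g,70g\}$. Each hub of $H_0$ has $2^{3a}$ pendant leaves.

Every other non-hub vertex $v$ has a \emph{generation} $j\in[0,T-1]$ and a \emph{label} $l(v)\in[g,136g]$. Its sample consists of $2^{100g+l(v)}\le a^{708}$ draws from $H_j$. When the hubs of $H_j$ stop turning black, their black fraction halves in each round. The label thus controls when the sample first becomes white.

In this section a \emph{guard set} consists of $2^{6a}$ new vertices with a common label. We use two gadgets, each within a single generation.
\begin{itemize}
\item Let $y$ have label at least $l_1+g$. To \emph{protect} $y$ with \emph{trigger} $z$ and \emph{window} $[l_1,l_2]$, join $y$ to $z$ and to one guard set with label $l$ for each $l\in[l_1,l_2]$. Join these guard sets to $z$ as well, except for the one with label $l_2$.
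\item A \emph{pulse} with time $l$ has an \emph{output} $y$ with label $l$, and two adjacent vertices $z,z'$ with label $l-2g$. The output is protected with trigger $z$ and window $[l-g,l+g]$.
\end{itemize}
A hub $h\in H_i$ of type $(q,b)$ \emph{owns} the following vertices in each generation $j<i$.
\begin{enumerate}[(a)]
\item Suppose that $j\equiv q\pmod a$ and $(j,b)\ne(i-1,70g)$. Then $h$ owns a pulse with time $b$, whose output $s$, the \emph{switch}, is adjacent to $h$. For each $l\in[b+3g,b+13g]$ it then also owns a \emph{fuel set} of $2^{3a}$ vertices with label $l$. Each fuel vertex is adjacent to $h$, and is protected with trigger $s$ and window $[b+2g,b+13g]$.
\item For each $l\in[3g,135g]$, it owns a \emph{batch} of $2^{5g}$ pulses with time $l$. Their outputs, the \emph{blockers}, are adjacent to $h$. If there is a switch $s$ and $l\in[b+3g,b+11g]$, the blockers are also adjacent to $s$, and we call them \emph{gated}.
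\item If $j=i-1$, it owns a guard set with label $32g$, joined to $h$.
\end{enumerate}
The template contains one hub of each class and type, with its leaves or the vertices it owns. It has $2^{O(a)}$ vertices. Order them as follows: hubs, leaves, switches, blockers, fuel, vertices $z$, vertices $z'$, guards. Every non-hub then has one or two earlier neighbors.

Initially, the leaves and a $2^{-100g}$ fraction of $H_0$ are black, and all other vertices are white. We hold $H_1,\dots,H_T$ until time $3g+1$, and all generations $j\ge1$ until time $30g+1$.

\subsection{Probabilistic Properties}

Let $\beta_i(t)$ be the fraction of $H_i$ that is black at time $t$. A vertex $v$ with a sample \emph{wakes} at the first time $\rho(v)$ at which it is not held and its sample is white. It is white up to and including that time.

Let $\pi_v(t)$ be the probability that a fresh sample, of the same size and from the same class, is white at some time $t'\le t$ at which $v$ is not held. Here the colors are those of the actual execution, so $\pi_v(t)$ is a random variable. The next lemma handles the dependence between the samples and the execution.

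\begin{lemma}\label{lem:expose}
The graph and the process can be generated together with independent uniform variables $\xi_v\in(0,1)$, which are also independent of the coins, so that for all $t\le aT$ we have $\rho(v)\le t$ if and only if $\xi_v\le\pi_v(t)$.
\end{lemma}
\begin{proof}
Fix all coins, and reveal the sample of a vertex only when it wakes. Until then the vertex is white, so its sample affects no other vertex. Hence the information revealed before time $t$ determines all colors up to time $t$, and with them $\pi_v(t)$. Given this information, the unrevealed samples are independent, and each is conditioned only on its vertex not having woken. So the remaining vertices wake at time $t$ independently, with probabilities $(\pi_v(t)-\pi_v(t-1))/(1-\pi_v(t-1))$.

The rule in the statement has the same transition probabilities. We may therefore use it to decide which vertices wake, and draw each sample from its conditional distribution when its vertex wakes, or at the end. For every fixed choice of coins, the samples then have the correct joint distribution.
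\end{proof}

Call $v$ \emph{early} if $\xi_v\le e^{-a^2}$. Below, $J$ is one of the two real intervals $(e^{-1.9},e^{-1.6})$ and $(e^{-2.9},e^{-2.1})$. A pulse is \emph{$(t,J)$-lucky}, for $t\ge2g$, if
\[
\xi_y,\xi_z,\xi_{z'}\in J\qquad\text{and}\qquad R_{t-2g}(z)=R_{t-2g}(z')=2g-1.
\]
This has probability $\Omega(2^{-4g})$. A hub of $H_0$ is \emph{healthy} if one of its leaves has $R_0\ge a$. Any other hub $h$ is \emph{healthy} if the following hold for all $t\in[2g,aT]$ and both $J$.
\begin{enumerate}[(H1)]
\item No vertex that is owned by $h$, or whose sample contains $h$, is early.
\item $R_t(h)\le a$, and all switches and fuel vertices of $h$ have $R_t\le4a$.
\item Each fuel set of $h$ has a vertex with $\xi\in J$ and $R_t\ge2a$. Each guard set of $h$ has a vertex with $\xi\in J$ and $R_t\ge5a$. Each batch of $h$ has a $(t,J)$-lucky pulse whose output has $R_t\ge1$.
\item In each guard set of $h$, the first vertex with $\rho=t$ and $R_t\ge5a$, if there is one, has no neighbor with $R_t\ge5a$.
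\end{enumerate}

Let $h$ have a switch $s$ with label $b$ in generation $j$. Let $\tau\in[j,aT]$ and $t^*=\tau+b+10g$. We call $h$ \emph{$(j,\tau,J)$-lucky} if the pulse of $s$ is $(\tau+b,J)$-lucky, $R_{\tau+b}(s)=10g-1$, and
\begin{equation}\label{eq:old}
R_{t^*-6g-d}(y)<6g+d\quad\text{for all }d\in[0,j]\text{ and all blockers }y\text{ of }h\text{ in generation }j-d.
\end{equation}

\begin{lemma}\label{lem:typical}
With probability $1-o(1)$, all of the following hold.
\begin{enumerate}[(i)]
\item At most $\varepsilon M$ hubs are unhealthy.
\item For all $i$, $t\le aT$ and $d\le a$, the fraction of $H_i$ that is black at time $t$ and has $R_t\ge d$ is within $\varepsilon$ of $2^{-d}\beta_i(t)$.
\item For all $j<i$, $b\in\{20g,70g\}$ with $(j,b)\ne(i-1,70g)$, $\tau\in[j,aT]$, $J$ and $d\in[1,85g]$, at least $2^{-15g-d}M$ healthy hubs of $H_i$ of type $(j\bmod a,b)$ are $(j,\tau,J)$-lucky and have $R_{\tau+b+10g}\ge d$.
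\end{enumerate}
\end{lemma}
\begin{proof}
(i) A hub of $H_0$ is unhealthy with probability at most $\exp(-2^{2a})$. The expected number of hubs violating (H1) is at most $2^{O(a)}M\cdot e^{-a^2}(a^{708}+1)$. A given hub violates (H2) with probability at most $\poly(a)T^22^{-a}$, and (H3) with probability at most $2^{O(a)}e^{-\Omega(a^3)}$.

For (H4), fix $t$ and a guard set. Condition on the graph, on the coins up to time $t$, and on all coins of the guard set. This determines the vertex in question. Its at most $a^{708}+2$ neighbors lie outside the guard set, so their runs are still unbiased. As $h$ owns at most $\poly(a)T2^{3a}$ guard sets, (H4) fails with probability at most $\poly(a)T^22^{-2a}$. In total, the expected number of unhealthy hubs is at most $\poly(a)T^32^{-a}M=o(\varepsilon M)$, and Markov's inequality applies.

(ii) Condition on the configuration at time $t$. By Hoeffding's inequality, each of the $2^{O(a)}$ statements fails with probability at most $2e^{-2\varepsilon^2M}\le2\exp(-2^{a/2})$.

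(iii) Condition~\eqref{eq:old} fails with probability at most $\sum_d133g\cdot2^{5g}2^{-6g-d}=o(1)$, and is independent of the other requirements. So a hub of the given type is lucky and has the required run with probability $\Omega(2^{-14g-d})$. By Lemma~\ref{lem:expose}, these events are independent for different hubs. The expected fraction of such hubs in $H_i$ is $\Omega(2^{-14g-d}/a)$, which exceeds $2^{-15g-d}+2\varepsilon$. Apply Hoeffding's inequality as before, and discard the unhealthy hubs.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:second}}

Assume the conclusions of Lemma~\ref{lem:typical}. The rest of the argument is deterministic, and uses (H2)--(H4) and Lemmas~\ref{lem:expose} and~\ref{lem:typical} only at times below $aT$.

We say that generation $j$ is \emph{on schedule}, with start $\tau_j$ and interval $J_j$, if each of its vertices $v$ satisfies
\[
\rho(v)>\tau_j+l(v)-g\ \text{ if $v$ is not early},\qquad\rho(v)=\tau_j+l(v)\ \text{ if }\xi_v\in J_j.
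\]

\begin{lemma}\label{lem:clock}
Suppose that $\beta_j(t)\ge2^{-100g}$ for $t=t_j$ and for all $t\in(30g,t_j]$, and that every healthy hub of $H_j$ has a black neighbor throughout $[t_j,t_j+a]$. Then generation $j$ is on schedule with start $\tau_j=t_j+100g+\lfloor\log\beta_j(t_j)\rfloor$.
\end{lemma}
\begin{proof}
A healthy hub of $H_j$ is black at time $t\in[t_j,t_j+a]$ exactly if it is black at time $t_j$ and has $R_{t_j}\ge t-t_j$. By Lemma~\ref{lem:typical}(i) and (ii), there is a real $\mu\in[1,2)$ such that
\[
\big|\beta_j(t)-\mu2^{-100g-(t-\tau_j)}\big|\le2\varepsilon\qquad\text{for }t\in[t_j,\tau_j+136g].
\]
Let $v$ have label $l$. At all times $t\le\tau_j+l-g$ at which $v$ is not held, we have $\beta_j(t)\ge2^{-100g-l+g-1}$. So
\[
\pi_v(\tau_j+l-g)\le aT\,e^{-a^3/2}\le e^{-a^2},
\]
which gives the first requirement.

Next, $\pi_v(\tau_j+l)\ge(1-\beta_j(\tau_j+l))^{2^{100g+l}}=e^{-\mu}-o(1)$. A fresh sample contains only healthy hubs with probability $1-o(1)$. If such a sample is white at some time in $(\tau_j+l-g,\tau_j+l-1]$, it is white at time $\tau_j+l-1$. Hence $\pi_v(\tau_j+l-1)\le e^{-2\mu}+o(1)$. The second requirement follows, with $J_j=(e^{-1.9},e^{-1.6})$ if $\mu\le3/2$ and $J_j=(e^{-2.9},e^{-2.1})$ otherwise.
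\end{proof}

\begin{lemma}\label{lem:gadgets}
Let generation $j$ be on schedule. Consider gadgets of this generation that are owned by a healthy hub, and measure time from $\tau_j$.
\begin{enumerate}[(i)]
\item Let $y$ be protected with trigger $z$ and window $[l_1,l_2]$. Let $\sigma$ be the first time in $[l_1,l_2)$ at which $z$ is white, or $l_2$ if there is none. If $y$ is free at time $\sigma$, it is black exactly during $(\sigma,\sigma+R_\sigma(y)]$. Otherwise it is never black.
\item If a pulse with time $l$ is $(l,J_j)$-lucky, then its output has $\sigma=l$. The output is free at time $l$, provided that its template neighbors outside the pulse are white at that time.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Vertex $y$ wakes after time $l_1$, and $z$ is black throughout $[l_1,\sigma)$. So $y$ is white up to and including time $\sigma$. By (H3), the guard set with label $\sigma$ has a vertex that wakes at time $\sigma$ and has $R_\sigma\ge5a$. The first such vertex is free, since $z$ is either white or not adjacent to it. By (H4), Lemma~\ref{lem:guard} applies to it.

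(ii) Vertices $z,z'$ wake at time $l-2g$, and the rest of the pulse wakes later. So both are free at that time, black throughout $(l-2g,l)$, and white at time $l$. Thus $\sigma=l$, and the guards adjacent to $z$ are white at time $l$. The guards with label $l+g$ have not woken by then, and the output wakes exactly then.
\end{proof}

In the next two lemmas we assume that generations $0,\dots,j$ are on schedule, with $\tau_0=0$ and with consecutive starts differing by at least $115g$ and at most $132g$. We consider a healthy hub $h\in H_i$ of type $(q,b)$, where $i>j$. We say that $h$ \emph{fires} at time $t>3g$ if it has no black neighbor at that time.

\begin{lemma}\label{lem:safe}
Suppose that $h$ fires at time $t\le\tau_j+135g$. Then, for some $j'\le j$, the switch of $h$ in generation $j'$ turns white at time $t$, and $t-\tau_{j'}\in(b+3g,b+11g+1]$. Moreover, $h$ has a black neighbor throughout $(t,t+2a]$ and is white throughout $(t+a,t+2a]$.
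\end{lemma}
\begin{proof}
We use induction on $t$. If $h$ were black at time $t-1$, then by the induction hypothesis it would have fired at most $a$ rounds before $t-1$, and would have a black neighbor at time $t$. So $h$ is white at time $t-1$.

Write $t-1=\tau_{j'}+l$ with $j'\le j$ and $l\in[3g,135g]$, and measure time from $\tau_{j'}$. Consider the blocker with label $l$ given by (H3). By Lemma~\ref{lem:gadgets}(ii), it is free at time $l$ and black at time $l+1$, unless it is gated and the switch $s$ is black at time $l$. Since $h$ fires, we are in this exceptional case, and $s$ turns white at time $l+1$. This proves the first claim.

By Lemma~\ref{lem:gadgets}(i), $s$ is black throughout $(b+g,l]$. The fuel vertices and their guards wake after time $b+g$, so those adjacent to $s$ are white at time $l+1$. So is $h$. The remaining guards of the fuel have label $b+13g$ and have not woken. Hence the fuel vertex with label $l+1$ given by (H3) is free at time $l+1$, and it is black for the next $2a$ rounds. The last claim follows from (H2).
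\end{proof}

\begin{lemma}\label{lem:fire}
Let $h$ be $(j,\tau_j,J_j)$-lucky and let $t^*=\tau_j+b+10g$. Suppose that $\beta_{i'}(t)\ge2^{-100g}$ for all $i'>j$ and all $t\in(30g,t^*]$. Then $h$ is free at time $t^*$.
\end{lemma}
\begin{proof}
The earlier switches of $h$ belong to generations at most $j-a$. So $h$ is white at time $\tau_j+b$, by Lemma~\ref{lem:safe}. The gated blockers, the fuel and the guards of the fuel in generation $j$ wake after time $\tau_j+b+g$. By Lemma~\ref{lem:gadgets}, the switch $s$ is therefore free at time $\tau_j+b$, black throughout $(\tau_j+b,t^*)$, and white at time $t^*$. By Lemma~\ref{lem:safe} again, $h$ is still white at time $t^*$. We check that its other neighbors are white at time $t^*$.
\begin{itemize}
\item The fuel and the gated blockers of generation $j$ are kept white by $s$.
\item The blockers of generation $j$ with label above $b+11g$ have not woken. Neither has the guard set in (c), if it belongs to generation $j$, because then $b=20g$.
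\item Every other blocker in a generation $j-d$, $d\ge0$, has $\sigma\le t^*-6g-d$ in absolute time. For $d=0$ this holds because its label is below $b+3g$. For $d\ge1$ it holds because $\sigma\le\tau_j+136g-115gd$. These blockers are white by~\eqref{eq:old} and Lemma~\ref{lem:gadgets}(i).
\item Earlier switches and fuel are white by (H2) and Lemma~\ref{lem:gadgets}(i).
\item Every remaining neighbor $v$, including those whose sample contains $h$, belongs to a generation after $j$. By assumption, $\pi_v(t^*)\le aTe^{-a^3}\le e^{-a^2}$. By (H1), $v$ has not woken.\qedhere
\end{itemize}
\end{proof}

\paragraph{Putting the Pieces Together.}
We prove by induction on $j<T$ that generations $0,\dots,j$ are on schedule, with starts spaced as above, and that
\begin{equation}\label{eq:cover}
\beta_i(t)\ge2^{-100g}\qquad\text{for all }i>j\text{ and }t\in(30g,\tau_j+30g].
\end{equation}
For $j=0$, Lemma~\ref{lem:clock} with $t_0=0$ gives $\tau_0=0$, and~\eqref{eq:cover} is vacuous.

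Suppose the claim holds for $j<T-1$. Lemmas~\ref{lem:typical}(iii) and~\ref{lem:fire} with $b=20g$ give
\begin{equation}\label{eq:black}
\beta_i(\tau_j+30g+d)\ge2^{-15g-d}\qquad\text{for all }i>j\text{ and }d\in[1,85g].
\end{equation}
This extends~\eqref{eq:cover} up to time $\tau_j+115g$. We can now apply the same two lemmas with $b=70g$, which extends~\eqref{eq:cover} up to time $\tau_j+165g$ for all $i>j+1$.

Let $t_{j+1}=\tau_j+32g$, and let $h\in H_{j+1}$ be healthy. It has no switch with label $70g$ in generation $j$, so by Lemma~\ref{lem:safe} it has a black neighbor at time $t_{j+1}$. If $h$ is black at that time, it fired at most $a$ rounds earlier, and so has a black neighbor for $a$ more rounds. If $h$ is white, then by (H3) a vertex of its guard set in (c) is free and is black for the next $5a$ rounds. Thus Lemma~\ref{lem:clock} applies to generation $j+1$.

By~\eqref{eq:black}, $2^{-17g}\le\beta_{j+1}(t_{j+1})\le1$, so $115g\le\tau_{j+1}-\tau_j\le132g$. In particular $\tau_{j+1}+30g\le\tau_j+165g$, which completes the induction.

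By Lemmas~\ref{lem:typical}(iii) and~\ref{lem:fire}, some hub is free at time $\tau_{T-1}+30g$, more than $T$ rounds after the holds expire. All this happens with probability $1-o(1)$ over the graph and the coins. By Markov's inequality, with probability $1-o(1)$ the graph is such that it happens with probability $1-o(1)$ over the coins. This proves Lemma~\ref{lem:second}.

\section{A Lower Bound for Random Graphs}\label{sec:plant}

It remains to find our graphs in $G_{n,p}$ and to isolate them from the rest of the process. We use the following consequence of a theorem of Frieze~\cite{Frieze}; see~\cite[Theorem~7.4]{JLR}. If $d=np\to\infty$ and $p\le\ln^{-2}n$, then with probability $1-o(1)$ the graph $G_{n,p}$ has an independent set of size at least $(2/p)(\ln d-\ln\ln d-1)$.

\begin{lemma}\label{lem:plant}
Let $n^{-1/2}\log^2n\le p\le\log^{-2}n$, and let $F$ be an $(r,D,L,m)$-sampled graph with
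\[
rmp\le\frac12\qquad\text{and}\qquad\frac nr\,p^D\left(\frac{pm}L\right)^L\ge\log^2n,
\]
where the last factor is $1$ if $L=0$. Then $F$ and $G\sim G_{n,p}$ can be coupled so that, with probability $1-o(1)$, there is a set $U$ with $G[U]\cong F$ and an independent set $I\subseteq V\setminus N^+(U)$ with $N(U)\subseteq N(I)$.
\end{lemma}
\begin{proof}
First draw the number of distinct vertices in each sample. Given these numbers, the samples are independent uniform subsets of their pools. Reserve a separate part of $\lfloor n/r\rfloor$ vertices of $G$ for each template vertex. We process the template vertices in order, embedding all $m$ copies of a vertex $v$ in its part.

Consider a copy of $v$ whose sample has $d$ distinct vertices, with $d=0$ if it has no sample. A vertex of the part is a \emph{candidate} for this copy if its neighbors among the images of earlier template vertices are exactly those prescribed by the template, together with some $d$ vertices of the pool. Each vertex of the part is a candidate independently, with probability at least
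\[
p^D(pm/L)^L(1-p)^{rm}\ge\tfrac12\,p^D(pm/L)^L.
\]
Here we used that $\binom xd\ge(x/d)^d$, that a pool has at least $m$ vertices, and that $pm\le1$. If $v$ has an earlier neighbor in the template, different copies have disjoint sets of candidates. If it has none, we instead give each copy its own subpart of at least $np$ vertices, each of which is a candidate with probability at least $1/2$. In both cases, a Chernoff bound shows that a copy has at least $\log^2(n)/8$ candidates, except with probability $o(n^{-2})$.

For one copy after another, choose the first candidate that is not adjacent to the vertices already chosen in this part. Each candidate qualifies independently with probability at least $(1-p)^m\ge1/2$, so this also fails with probability $o(n^{-2})$. The choice depends on the edges from a candidate to the pool only through their number. Hence the chosen vertices have independent uniform neighborhoods of the required sizes in the pool, and we take these as the samples of $F$. If any step fails, we complete $F$ with fresh randomness.

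Let $U$ be the set of chosen vertices. Only pairs that meet $U$ have been examined. Reveal all such pairs, and let $W=V\setminus N^+(U)$. With probability $1-o(1)$ all degrees in $G$ are at most $1.1np$, and then $|W|\ge0.4n$. Next reveal $G[W]$, and let $I$ be a maximum independent set in it. By Frieze's theorem, $e^{-p|I|}=O(\log^2(n)/(np)^2)$ with probability $1-o(1)$. The pairs between $I$ and $N(U)$ are still unrevealed. So the probability that some vertex of $N(U)$ has no neighbor in $I$ is at most
\[
ne^{-p|I|}=O\big(\log^2(n)/(np^2)\big)=o(1).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $U$ and $I$ be as in Lemma~\ref{lem:plant}. Color $I$ black and $V\setminus(U\cup I)$ white. Then $I$ is stable and $N(U)$ stays white forever, so the process on $U$ is exactly the process on $F$. It therefore suffices to check the hypotheses of Lemma~\ref{lem:plant} for one of our slow graphs.

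Let $a$ be the largest power of two not exceeding $\delta\Lambda$, where $\delta>0$ is a small absolute constant. Note that $a\to\infty$.

Suppose that the maximum in the definition of $\Lambda$ is attained by its first term. We use the graph of Lemma~\ref{lem:first}, with $m=1$, $L=0$, $r=2^{O(a)}$ and $D=O(a^2)$. For small $\delta$ we have $rp\le1/2$ and $p^D\ge n^{-1/4}$. Since $n/r\ge np\ge\sqrt n$, both hypotheses hold.

Otherwise we use the graph of Lemma~\ref{lem:second}, where $m$ is the largest power of two with $rmp\le1/2$. Then $pm\ge1/(4r)=2^{-O(a)}$. For small $\delta$ we have $m\ge2^a$, and with $L=a^{708}$,
\[
\frac nr\,p^2\left(\frac{pm}L\right)^L\ge np^2\,2^{-O(a^{709})}\ge\sqrt{np^2}\ge\log^2n.
\]

In both cases, with probability $1-o(1)$, the graph $G$ has a configuration from which the stabilization time is at least $2^{a/100}\ge2^{\delta\Lambda/200}$ with probability $1-o(1)$.
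\end{proof}

\appendix
\section*{APPENDIX}

\section{Omitted Proofs}

\subsection{Proof of Lemma~\ref{lem:good}}\label{app:good}

We use the bound $\Pr[X\ge x]\le(e\mu/x)^x$ for a binomial variable $X$ with mean at most $\mu$.

(P1) A given set of size $s$ spans at least $x=3ps^2+4s\log n$ edges with probability at most $2^{-x}\le n^{-4s}$. There are at most $n^s$ such sets, and we sum over $s\ge1$.

(P2) Let $s=\lceil6\ln(n)/p\rceil+1$. An independent set of size $s$ exists with probability at most $(ne^{-p(s-1)/2})^s\le n^{-2s}$, and $s-1\le5\log(n)/p$.

(P3) There are at most $2^{6\log^2(n)/p}$ pairs of disjoint sets $I,S$ with $|I|\le5\log(n)/p$ and $|S|\le1/(2p)$. Fix one and reveal the pairs of vertices that meet $I$, which determines $W$. Suppose that $S\subseteq W$ and $|W|\ge n_0$. Each vertex of $W\setminus S$ has a neighbor in $S$ independently, with probability at most $1/2$. So all of them do with probability at most $2^{-7\log^2(n)/p}$. The total failure probability is at most $2^{-\log^2n}$.

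(P4) Fix $S$ and $Y$, with $|S|=s\ge1$. The expected number of edges between them is at most $sK^{-1/2}$. For $x=10s\log(n)/w\ge es$, there are at least $x$ edges with probability at most $K^{-x/2}=n^{-5s}$. There are at most $n^s(n+1)^s$ such pairs, and we sum over $s\ge1$.

\section{Other Related Work}

The classical randomized MIS algorithms of Luby~\cite{Luby} and of Alon, Babai and Itai~\cite{ABI} take $O(\log n)$ rounds, but their memory per vertex grows with the graph. Emek and Wattenhofer~\cite{EW} obtained $O(\log^2n)$ rounds with a constant number of states, starting from a prescribed configuration.

Among self-stabilizing algorithms, that of Emek and Keren~\cite{EK} needs a bound on the diameter. Giakkoupis, Turau and Ziccardi~\cite{GTZ} achieve $O(\log n)$ rounds in the beeping model when a bound on the maximum degree is known. Brinker, Emek and Louidor~\cite{BEL} achieve $O(\log^2n)$ rounds on all graphs with a finite automaton at every port rather than at every vertex.

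Finally, Giakkoupis and Ziccardi~\cite{GZ} give an 18-state extension of the 2-state process that is polylogarithmic on $G_{n,p}$ for all $p$. Theorem~\ref{thm:lower} shows that this guarantee cannot be obtained without modifying the 2-state rule.

\end{document}
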